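# The number of fitted groups bounds overfitting for OSCAR and other convex penalties, under Gaussian errors and any predictor distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** The OSCAR measures the complexity of a regression fit by the number $\hat K$ of distinct non-zero absolute coefficients. This count ignores the search through exponentially many groupings. In this paper it is shown to control overfitting on new observations nonetheless. The setting is an independent, identically distributed sample with Gaussian errors, fitted by least squares with any fixed convex penalty. With probability $1-\delta$, the out-of-sample squared error, truncated at a fixed level, is at most $1+\eta$ times the in-sample error plus a multiple of $\{\hat K+\log(4/\delta)\}/n$. Nothing is assumed about the number of predictors, their distribution, or the regression function. The multiple is large, and depends only on $\eta$, the truncation level and the noise level. It grows exponentially with the squared ratio of these two levels, which is shown to be unavoidable. The bound is false for exhaustive search over groupings. If Gaussian noise is added to the responses before fitting, it holds for every distribution of the data.

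**Key words:** Degrees of freedom; Distribution-free bound; Penalization; Prediction error; Random design; Supervised clustering.

## 1. Introduction

A model with few parameters is expected to predict new data about as well as it fits the data at hand. This expectation is suspect when the model has been found by a search, and supervised clustering is an extreme case. Suppose that a few thousand genes are measured on a hundred subjects and are combined, using the response, into three groups. The fit has three coefficients, but the choice of groups involves far more decisions than there are subjects.

The OSCAR (Bondell and Reich, 2008) forms such groups through a convex penalty. Its authors proposed the number $\hat K$ of distinct non-zero absolute coefficients as the measure of model complexity, and used it to tune the method and to compare it with competitors. The known justification is Stein's (1981) identity for degrees of freedom, worked out for the LASSO by Zou et al. (2007) and for a class containing the OSCAR by Minami (2020). Bellec and Zhang (2021) study the variance of the resulting risk estimate. These results concern new responses at the predictor values already observed.

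Prediction for new subjects is a different problem (Rosset and Tibshirani, 2020). For Gaussian predictors, degrees of freedom yield accurate estimates of the out-of-sample error (Bellec, 2023; see also Bellec, 2026). For arbitrary predictors and a linear model of dimension $d$ fixed in advance, truncated least squares has a bound with remainder of order $(d\log n)/n$ (Györfi et al., 2002). The logarithm can be removed in expectation (Forster and Warmuth, 2002; Mourtada et al., 2021). Extending such bounds to a selected model by a union bound adds the logarithm of the number of candidates. With $p$ predictors this is of order $\hat K\log p$ for the LASSO. For the OSCAR it is of order $p$ even with one group, so that nothing is obtained when $p>n$.

Two other approaches allow arbitrary predictors. Localized complexities (Bartlett et al., 2005; Liang et al., 2015) are expressed through a supremum over a function class, instead of the size of the fitted model. Scenario optimization (Campi and Garatti, 2018) and stable sample compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021) do use an observed count. They require the solution to be determined by a few observations, whereas a least squares fit generally depends on all of them.

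This paper shows that, under Gaussian errors and for truncated squared error, a model selected by a fixed convex penalty obeys the kind of bound that would hold had it been specified in advance. The bound uses the observed degrees of freedom and holds with exponentially high probability. It contains neither $p$ nor $\log n$, and needs no condition on correlations, tails or linearity. No earlier bound with these features appears to be known, even for the LASSO.

Section 2 states the result. Section 3 treats the choice of tuning parameters, arbitrary responses, and a version in expectation with small constants. Section 4 shows by example why convexity, truncation and a large constant are needed. The proofs are in the appendices.

## 2. The out-of-sample bound

### 2.1 *Formulation*

Let $(x_i,\mu_i)$, $i=1,\dots,n$, be independent draws from any distribution on $\mathbb R^p\times\mathbb R$. Let $y_i=\mu_i+\epsilon_i$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of these pairs, and $\sigma>0$. In regression $\mu_i$ is a function of $x_i$, which need not be linear. With $X$ the matrix whose rows are the $x_i^T$, consider

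$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+P(\beta).\tag{1}$$

The penalty $P:\mathbb R^p\to[0,\infty]$ is convex, lower semicontinuous and finite somewhere, and does not depend on the data. The minimum is assumed to be attained for every $(X,y)$, and ties are broken by any measurable rule. This covers the OSCAR,

$$P(\beta)=\lambda\Big[\sum_j|\beta_j|+c\sum_{j<k}\max\{|\beta_j|,|\beta_k|\}\Big],$$

as well as its constrained form, the LASSO, the Elastic Net and SLOPE (Bogdan et al., 2015).

The fitted vector $\hat y=X\hat\beta$ is unique. As a function of $y$ it is a proximal map, so it is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). For almost every $y$ it therefore has a symmetric Jacobian $H$ with eigenvalues in $[0,1]$. The observed degrees of freedom are $\hat d=\operatorname{tr}H$.

Almost surely,

$$\hat d\le\hat K.\tag{2}$$

To see this, fix $X$. Each of the finitely many patterns of zeros, signs and ties spans a subspace $V$ whose dimension is its number of groups. On the set of $y$ where $\hat\beta\in V$, the component of $\hat y$ orthogonal to $XV$ vanishes. Its derivative then vanishes almost everywhere on that set, giving $\operatorname{rank}H\le\dim V$.

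For a new pair $(x,\mu)$ and a level $B$, the out-of-sample and in-sample errors are

$$R_B=E\big[\min\{(x^T\hat\beta-\mu)^2,B^2\}\,\big|\,\text{data}\big],\qquad \hat R_B=\frac1n\sum_i\min\{(\hat y_i-\mu_i)^2,B^2\}.$$

Write $\hat R=\|\hat y-\boldsymbol\mu\|^2/n$ for the untruncated in-sample error, where $\boldsymbol\mu=(\mu_1,\dots,\mu_n)^T$. If $|\mu|\le B/2$, then $R_B$ bounds the ordinary mean squared error of the prediction clipped to $[-B/2,B/2]$.

### 2.2 *Generalization property*

**Theorem 1.** *In the setting of Section 2.1, let $B\ge\sigma$, $0<\eta\le1$ and $0<\delta<1$.*

*(a) There is a constant $C$, depending only on $B/\sigma$ and $\eta$, such that with probability at least $1-\delta$,*

$$R_B\le(1+\eta)\hat R+CB^2\,\frac{\hat d+\log(4/\delta)}{n}.\tag{3}$$

*(b) More precisely, fix $A\ge B$ and let $N_A=\#\{i:|\hat y_i-\mu_i|>A\}$. With probability at least $1-\delta$,*

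$$R_B\le(1+\eta)\hat R_B+\frac{B^2}{\eta n}\Big[60N_A+C_A\{\hat d+\log(4/\delta)\}\Big],\tag{4}$$

*where $C_A$ depends only on $A/\sigma$ and $\log C_A=O(A^2/\sigma^2)$.*

*In both parts $\hat d$ may be replaced by the number of groups $\hat K$.*

The proof is given in Appendix A and has three steps. First, a change of variables shows that a small observed $\hat d$ certifies that the criterion is insensitive to Gaussian noise. Second, two comparison inequalities convert this into insensitivity to deleting a fixed fraction of the sample. A deletion can fail badly by removing a point of high leverage, but it succeeds with a probability that is no worse than exponentially small in the complexity. Third, a resampling argument shows that this small probability is enough.

Remark: Taking $A=B=\sigma$ and $\eta=1$ gives $R_\sigma\le62\hat R_\sigma+C\sigma^2\{\hat K+\log(4/\delta)\}/n$ with an absolute constant $C$.

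Remark: The absence of $\log p$ does not conflict with minimax lower bounds for sparse regression. A convex penalty pays for its search through shrinkage, and the shrinkage is already part of $\hat R$. The theorem says that no further price for the search appears out of sample.

## 3. Tuning and validation

### 3.1 *Choosing among penalties*

The in-sample error can be replaced by the residual sum of squares, $\mathrm{RSS}=\|y-\hat y\|^2$.

**Corollary 1.** *In the setting of Theorem 1, fix $M$ penalties in advance. With probability at least $1-\delta$, all $M$ fits satisfy*

$$R_B\le(1+\eta)\frac{\mathrm{RSS}-\|\epsilon\|^2}{n}+C'B^2\,\frac{\hat K+\log(8M/\delta)}{n},\tag{5}$$

*where $C'$ depends only on $B/\sigma$ and $\eta$.*

The bound thus remains valid however $(\lambda,c)$ is chosen from a grid. The term $\|\epsilon\|^2$ is common to all fits. Minimizing (5) therefore amounts to minimizing RSS plus a multiple of the number of groups, which is a criterion of the same form as $C_p$.

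### 3.2 *Arbitrary responses*

The Gaussian errors can be supplied by the analyst. Perturbing the responses to measure complexity goes back at least to Ye (1998). Letting the observed response play the role of $\mu$ in (3), with $\sigma=B$, gives the following.

**Corollary 2.** *Let $(x_i,y_i)$ be independent draws from any distribution. Add independent $N(0,B^2)$ noise to the responses, and let $\hat\beta$ and $\hat K$ come from fitting (1) to the perturbed data. For $0<\eta\le1$, with probability at least $1-\delta$,*

$$E\big[\min\{(y-x^T\hat\beta)^2,B^2\}\,\big|\,\hat\beta\big]\le\frac{1+\eta}{n}\sum_i(y_i-x_i^T\hat\beta)^2+C_\eta B^2\,\frac{\hat K+\log(4/\delta)}{n},$$

*where $C_\eta$ depends only on $\eta$.*

Every term on the right is observed. For labels $y=\pm1$ and $B=1$, the left side bounds the misclassification rate of $\operatorname{sign}(x^T\hat\beta)$.

### 3.3 *Bounds in expectation*

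The constants in Theorem 1 are too large for numerical use. In expectation, a leave-one-out argument gives small ones.

**Theorem 2.** *In the setting of Section 2.1, let a superscript $+$ refer to the fit with the same penalty on $n+1$ observations. For $B\ge\sigma$,*

$$\big|ER_B-E\hat R_B^+\big|\le\sqrt{8\pi}\,\sigma B\,e^{B^2/2\sigma^2}\,\frac{E\hat d^+}{n+1},\qquad ER_B\le\frac{4B^2}{\sigma^2}\,E\hat R_B^+.$$

For $B=\sigma$, the two expected errors differ by less than $9\sigma^2E\hat K^+/(n+1)$. The second inequality turns any fixed-design risk bound for (1), averaged over the design, into a random-design bound for the truncated error.

## 4. Examples

Three examples show the limits of Theorem 1. In the first two, $x$ is uniform on the $p=4n$ coordinate vectors and $\mu=B$, so the true model is linear with a single group. Coefficients of unobserved categories are set to zero, which gives $R_B\ge3B^2/4$.

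1. *Convexity is needed.* Let $B=4\sigma$, and minimize RSS over all vectors with at most one distinct non-zero magnitude. The truth is a candidate, so $\mathrm{RSS}\le\|\epsilon\|^2$ and $\hat R\le4\|\epsilon\|^2/n\to4\sigma^2$. Meanwhile $R_B\ge12\sigma^2$ and $\hat K\le1$. Hence (3), stated with $\hat K$, and (5) both fail for large $n$. In particular, the theorem cannot follow from uniform convergence over all vectors with few groups.

2. *The constant must grow exponentially.* Use the convex constraint $\max_j|\beta_j|\le3B/4$. Let $D$ count the observations whose category has mean response below $3B/4$, and put $\theta=\exp(-B^2/32\sigma^2)$. Then $ED\le n\theta$, so $D\le4n\theta$ with probability at least $3/4$. Also $\hat K\le1+D$ and $\hat R\le B^2/16+4B^2D/n$. Taking $\eta=1$, $\delta=1/2$ and $n\to\infty$ in (3) forces $C\ge5/(32\theta)-8$.

3. *Truncation is needed.* Let $p=1$, $\mu=0$, $P=0$, and let $x$ be Cauchy. Then $\hat d=1$, but the untruncated out-of-sample error is almost surely infinite.

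## 5. Discussion

Counting groups has been shown to be a valid guard against overfitting, under Gaussian errors and truncated loss, whenever the groups come from a fixed convex penalty. Example 2 gives a practical warning. When the signal is very strong relative to the noise, a convex fit can memorize the sample while reporting few groups. Perturbing the responses, as in Corollary 2, exposes this.

Several cases are not covered. The penalty must be fixed, so any standardization of the predictors must use known scales or independent data. Tuning is over a finite grid and not over the whole solution path. The bound concerns the penalized fit and not a least squares refit on its groups. Finding practical constants in Theorem 1, and treating non-Gaussian errors without added noise, remain open.

## Appendix A

*Proof of Theorem 1.*

Dividing $x$, $\mu$ and $y$ by $\sigma$, and $P$ by $\sigma^2$, reduces the problem to $\sigma=1$, so that $1\le B\le A$. Let $g$ denote a standard normal variable or vector, and set

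$$a=A+1,\qquad L=8a,\qquad \rho=L^{-2},\qquad p_L=\Pr(g\ge L+4),\qquad q=\frac{\rho\,p_L}{48L}.$$

Let $\omega_1,\dots,\omega_n$ be independent weights, independent of the data. They take the values $0$, $3/2$ and $1$ with probabilities $q$, $2q$ and $1-3q$, so that $E\omega_i=1$. The deleted set is $I=\{i:\omega_i=0\}$.

### A.1 *A change of variables*

The first lemma uses the nonlinear change of variables for Gaussian measure, familiar from Ramer (1974).

**Lemma 1.** *Condition on $(X,\boldsymbol\mu)$. For every fixed $\theta\in\mathbb R^n$ and $0<\alpha<1$,*

$$E\Big[(1-\alpha)^{\hat d}\exp\Big\{\alpha\,\epsilon^T(\hat y-\theta)-\tfrac{\alpha^2}2\|\hat y-\theta\|^2\Big\}\Big]\le1.$$

*Proof.* The map $\epsilon\mapsto\epsilon-\alpha(\hat y-\theta)$ is Lipschitz and injective, because $\hat y$ is 1-Lipschitz. With $\varphi$ the standard normal density on $\mathbb R^n$, the area formula gives

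$$\int\varphi\{\epsilon-\alpha(\hat y-\theta)\}\det(\mathrm{Id}-\alpha H)\,d\epsilon\le1.$$

For $0\le s\le1$ one has $1-\alpha s\ge(1-\alpha)^s$, so the determinant is at least $(1-\alpha)^{\hat d}$. Expanding the density gives the claim. ∎

Let $\beta_0$ be the solution of (1) with $y$ replaced by $\boldsymbol\mu$. Put

$$e=\boldsymbol\mu-X\beta_0,\qquad t=t(\beta)=X(\beta-\beta_0),\qquad b(\beta)=P(\beta)-P(\beta_0)-e^Tt.$$

The function $b$ is convex. It is non-negative because $X^Te\in\partial P(\beta_0)$. Define

$$\Phi(g)=\sup_\beta\{g^Tt-\tfrac12\|t\|^2-b(\beta)\},\qquad W=E_g\,e^{-\rho\Phi(g)}\in(0,1],\qquad\zeta=\log(4/W).$$

These depend on the data only through $(X,\boldsymbol\mu)$.

Let $h=t(\hat\beta)$ and $S=\epsilon^Th$. The supremum defining $\Phi(\epsilon)$ is attained at $\hat\beta$, and $X^T(e+\epsilon-h)\in\partial P(\hat\beta)$. These two facts give

$$\Phi(\epsilon)\le S,\qquad\|h\|^2+b(\hat\beta)\le S.\tag{6}$$

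Lemma 1 with $\theta=X\beta_0$ and $\alpha=1/2$ now gives $E\exp(3S/8-\hat d\log2)\le1$. Also $E\{e^{-\rho\Phi(\epsilon)}/W\}=1$. By Markov's inequality, for $u>0$, with probability at least $1-2e^{-u}$,

$$S\le2\hat d+3u,\qquad\zeta\le\rho S+u+\log4.\tag{7}$$

### A.2 *Two comparison inequalities*

The next lemma uses convexity to remove the quadratic term from a small random set of coordinates. Let $s$ denote a uniform random sign.

**Lemma 2.** *Let $f:\mathbb R\to[-\infty,\infty]$ be convex and not identically $+\infty$, and let $0\le\nu\le3q$. Then*

$$Ee^{-\rho\sup_t\{gt-t^2/2-f(t)\}}\le(1-\nu)\,e^{-\rho\sup_t\{-2t^2-f(t)\}}+\nu\,Ee^{-\rho\sup_t\{Lst-f(t)\}}.$$

*Proof.* If $f$ takes the value $-\infty$, both sides vanish. Otherwise replace $f$ by its closure, which changes none of the suprema. Let $t_0$ maximize $-2t^2-f(t)$, so that $-4t_0\in\partial f(t_0)$. Add a constant to $f$ to make this maximum zero.

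Choosing $t=t_0$ shows that the left side is at most

$$Ee^{-\rho(gt_0+3t_0^2/2)}\le e^{-\rho t_0^2}.\tag{8}$$

If $|t_0|\ge1$, this is at most $1-\rho/2\le1-\nu$, and the claim follows.

Suppose that $|t_0|<1$, and put

$$\Gamma_s=\sup_d\{Lsd-f(t_0+d)+f(t_0)\}\ge0,\qquad\Gamma=\min\{1,\max(\Gamma_{1},\Gamma_{-1})\}.$$

The last supremum in the lemma equals $\Gamma_s+Lst_0+2t_0^2$. The right side is therefore at least

$$1-\nu(2t_0^2+\Gamma).\tag{9}$$

This follows from $e^{-x}\ge1-x$ if $\Gamma<1$, and by dropping the last term if $\Gamma=1$. When $\Gamma=0$, (8) and (9) finish the proof, since $e^{-\rho t_0^2}\le1-\rho t_0^2/2$.

When $\Gamma>0$, assume by reflection that $\Gamma_1\ge\Gamma$. Choose $d$ with

$$f(t_0+d)-f(t_0)\le Ld-\Gamma/2.$$

The left side here is at least $-4t_0d$, and $0<L+4t_0<2L$. Hence $d\ge\tau$, where $\tau=\Gamma/(4L)\le1$. By convexity, $f(t_0+\tau)-f(t_0)\le L\tau$. Moving from $t_0$ to $t_0+\tau$ thus raises $gt-t^2/2-f(t)$ by at least $\tau$ whenever $g\ge L+3$.

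Under the exponential tilt in (8), $g$ is $N(-\rho t_0,1)$, so this event has probability at least $p_L$. The left side of the lemma is then at most

$$e^{-\rho t_0^2}\{1-(1-e^{-\rho\tau})p_L\}\le1-\max\Big(\frac{\rho t_0^2}2,\frac{\rho\,p_L\Gamma}{8L}\Big)\le1-\frac{\rho t_0^2}4-3q\Gamma.$$

Since $\nu\le3q\le\rho/8$, this is at most (9). ∎

The following lemma needs no convexity. Its reduction to two points is that of the contraction principle (Ledoux and Talagrand, 1991). Its use, trading a set of sign patterns for a set of deletions, is in the spirit of Pajor's (1985) form of the Sauer–Shelah lemma.

**Lemma 3.** *Let $|v|\le1/2$, $U(t)=vt+\frac14\min(t^2,1)$ and $V(t)=-vt/2-2t^2$. For every $f:\mathbb R\to[-\infty,\infty]$ that is not identically $+\infty$,*

$$Ee^{-\sup_t\{st-f(t)\}}\le\tfrac13e^{-\sup_t\{U(t)-f(t)\}}+\tfrac23e^{-\sup_t\{V(t)-f(t)\}}.$$

*Proof.* The function $U$ is 1-Lipschitz, and for all $t$,

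$$\tfrac13e^{-U(t)}+\tfrac23e^{-V(t)}\ge e^{5t^2/4}\ge\cosh t,\qquad\tfrac23e^{-V(t)}\ge\tfrac12e^{|t|}.\tag{10}$$

The first statement follows from Jensen's inequality. The second holds because $2t^2-5|t|/4\ge-25/128>-\log(4/3)$.

As before, assume $f>-\infty$. It suffices to show, for all $t_1,t_2$ and $x\ge0$, that

$$\tfrac12\min(xe^{-t_1},e^{-t_2})+\tfrac12\min(xe^{t_1},e^{t_2})\le\tfrac13xe^{-U(t_1)}+\tfrac23e^{-V(t_2)}.\tag{11}$$

Indeed, one then takes $x=e^{f(t_1)-f(t_2)}$, multiplies by $e^{f(t_2)}$, and takes the infimum over points $t_1,t_2$ where $f$ is finite.

Let $d=t_1-t_2$. The left side of (11) is piecewise linear in $x$, with breaks at $e^{d}$ and $e^{-d}$. It vanishes at zero and is constant after the last break. The right side is affine, positive and increasing. So only the breaks need checking.

At $x=e^d$, put $z=\min(e^{2d},1)$. The left side equals $(e^{-t_2}+ze^{t_2})/2$. By the Lipschitz property, the right side is at least $\frac13ze^{-U(t_2)}+\frac23e^{-V(t_2)}$. Both expressions are affine in $z$, and (10) compares them at $z=0$ and $z=1$. The break $x=e^{-d}$ is treated in the same way, with $e^{t_2}$ and $e^{-t_2}$ exchanged. ∎

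### A.3 *Deleting observations*

Consider the reweighted noiseless criterion

$$Q_\omega(\beta)=\tfrac12\sum_i\omega_i(\mu_i-x_i^T\beta)^2+P(\beta).$$

It does not involve the observations in $I$, and it satisfies

$$Q_\omega(\beta)-Q_\omega(\beta_0)=\sum_i(1-\omega_i)e_it_i+\tfrac12\sum_i\omega_it_i^2+b(\beta).\tag{12}$$

Define

$$\Delta(\omega)=\frac\rho4\,\sup_\beta\Big[\sum_{i\in I}\min(t_i^2,L^2)-16\{Q_\omega(\beta)-Q_\omega(\beta_0)\}\Big]\ge0.\tag{13}$$

A small value of $\Delta$ means that $\beta_0$ nearly minimizes $Q_\omega$, and that every near-minimizer predicts the deleted points much as $\beta_0$ does.

Fix the data. Let $\Pr_0$ be the law of $\omega$ conditioned on $\omega_i=1$ for every $i$ with $|e_i|>a$.

**Lemma 4.** $E_0\,e^{-\Delta(\omega)}\ge W$.

*Proof.* Start from $W=Ee^{-\rho\Phi(g)}$, and replace the terms $g_it_i-t_i^2/2$ one at a time. If $|e_i|>a$, the new term is $-2t_i^2$. Otherwise it is $Ls_it_i$ with probability $3q$, where $s_i$ is an independent sign, and $-2t_i^2$ with probability $1-3q$.

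At each step, condition on all other random variables. The remaining terms are concave in $\beta$, so their supremum for a given value of $t_i$ is $-f(t_i)$ with $f$ convex. By Lemma 2, no step decreases the expectation.

Next condition on which coordinates carry a sign. After multiplication by $\rho$, such a coordinate contributes $s_it_i/L$. Apply Lemma 3 to each in turn, with variable $t_i/L$ and $v=-4e_i/L\in[-1/2,1/2]$. Set $\omega_i=0$ when $U$ is chosen and $\omega_i=3/2$ when $V$ is chosen. Set $\omega_i=1$ on all other coordinates.

Then $\omega$ has law $\Pr_0$, and $W\le E_0\,e^{-\tilde\Delta}$, where

$$\tilde\Delta=\rho\,\sup_\beta\Big[\tfrac14\sum_{i\in I}\min(t_i^2,L^2)-4\sum_i(1-\omega_i)e_it_i-2\sum_{i\notin I}t_i^2-b(\beta)\Big].$$

Since $b\ge0$ and $\omega_i\ge1$ outside $I$, equation (12) gives $\tilde\Delta\ge\Delta$. ∎

### A.4 *Resampling the deleted observations*

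In stable sample compression, a subset that misses the compression set can be deleted without changing the solution. The next lemma weakens this to an approximate requirement on pairs of samples.

**Lemma 5.** *Let $Z=(Z_1,\dots,Z_n)$ be independent and identically distributed, independent of $\omega$, and let $0<\gamma\le1$. Suppose that each sample $z$ measurably determines a function $\ell_z$ with values in $[0,1]$, numbers $T(z),\kappa(z)\ge0$, and a set $G(z)$ of weight vectors, such that:*

*(i) $\Pr\{\omega\in G(z)\}\ge e^{-\kappa(z)}$;*

*(ii) if $\omega\in G(z)\cap G(z')$ and $z,z'$ agree outside $I$, then $\gamma\sum_{i\in I}\ell_{z'}(z_i)\le T(z)+\kappa(z')$.*

*Let $r(z)=E\ell_z(Z_1)$. Then for $u>0$,*

$$\Pr\{\gamma(1-\gamma/2)\,qn\,r(Z)>T(Z)+3\kappa(Z)+2u\}\le\sqrt2\,e^{-u}.$$

*Proof.* Call the event $\mathcal E$, and put

$$w(z,\omega)=\frac{1\{z\in\mathcal E,\ \omega\in G(z)\}}{\Pr\{\omega\in G(z)\}},$$

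so that $Ew(Z,\omega)=\Pr(\mathcal E)$. Obtain $Z'$ from $Z$ by redrawing the observations in $I$, and let primes denote evaluation at $Z'$.

Given $\omega$ and the observations outside $I$, the two samples are independent and identically distributed. Jensen's inequality and symmetry give

$$\Pr(\mathcal E)^2\le E(ww')\le2E\big[ww'\,1\{T+\kappa\le T'+\kappa'\}\big].$$

Let $Y=\gamma(1-\gamma/2)qnr'-\gamma\sum_{i\in I}\ell_{Z'}(Z_i)$. Where the last integrand is non-zero, (ii) gives

$$Y\ge T'+2\kappa'+2u-T\ge\kappa+\kappa'+2u.$$

By (i), that integrand is therefore at most $e^{Y-2u}$.

Given $Z'$, each index lies in $I$ independently with probability $q$, and the $Z_i$ with $i\in I$ are fresh draws. Since $1-e^{-\gamma\ell}\ge\gamma(1-\gamma/2)\ell$ for $0\le\ell\le1$, it follows that $E(e^Y\mid Z')\le1$. Hence $\Pr(\mathcal E)^2\le2e^{-2u}$. ∎

### A.5 *Completion of the proof*

Let $Z_i=(x_i,\mu_i,\epsilon_i)$ and $\gamma=\eta/4$. Let $\ell_Z$ be the truncated squared error of $\hat\beta$ divided by $B^2$. Its population mean is $r=R_B/B^2$, and its sample mean is $\hat r=\hat R_B/B^2$.

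Let $G(Z)$ be the set of $\omega$ satisfying

$$\Delta(\omega)\le\zeta,\qquad\sum_i(1-\omega_i)e_ih_i\le\tfrac14\|h\|^2+2a^2\zeta,\qquad\gamma\sum_{i\in I}\ell_Z(Z_i)\le\gamma(1+\gamma)qn\hat r+\zeta.\tag{14}$$

*Probability of $G(Z)$.* Work first under $\Pr_0$.

- By Lemma 4 and $\Delta\ge0$, the first condition has probability at least $W-e^{-\zeta}=3e^{-\zeta}$.
- The summands in the second condition are independent and centered, with ranges of length at most $3a|h_i|/2$. By Hoeffding's inequality it fails with probability at most $e^{-\zeta}$.
- The exponential of the left side of the third condition has mean at most $\exp\{(e^\gamma-1)qn\hat r\}$. As $e^\gamma-1\le\gamma(1+\gamma)$, it also fails with probability at most $e^{-\zeta}$.

Thus $\Pr_0\{G(Z)\}\ge e^{-\zeta}$. Since $e_i=\mu_i-\hat y_i+h_i$, at most $N_A+\|h\|^2\le N_A+S$ indices have $|e_i|>a$. Using $1-3q\ge e^{-4q}$ and $4q\le1$,

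$$\Pr\{\omega\in G(Z)\mid Z\}\ge\exp(-\zeta-4qN_A-S).\tag{15}$$

*Comparison of two samples.* Let $Z$ and $Z'$ agree outside $I$, with $\omega\in G(Z)\cap G(Z')$. They have the same criterion $Q_\omega$. For the primed sample, (6), (12) and the second condition in (14) give

$$Q_\omega(\hat\beta')-Q_\omega(\beta_0')\le S'+2a^2\zeta'\le S'+L^2\zeta'/4.$$

Taking $\beta=\beta_0$ in the primed version of (13) gives

$$Q_\omega(\beta_0')-Q_\omega(\beta_0)\le L^2\zeta'/4.$$

Add these, and take $\beta=\hat\beta'$ in the unprimed version of (13). With $t_i=x_i^T(\hat\beta'-\beta_0)$, this yields

$$\sum_{i\in I}\min(t_i^2,L^2)\le16S'+8L^2\zeta'+4L^2\zeta.\tag{16}$$

Now $x_i^T\hat\beta'-\mu_i=(\hat y_i-\mu_i)+t_i-h_i$, and the function $\min(|\cdot|/B,1)$ is subadditive. As $B\ge1$,

$$\ell_{Z'}(Z_i)\le(1+\gamma)\ell_Z(Z_i)+\frac4\gamma\{\min(t_i^2,L^2)+h_i^2\}.$$

Sum over $I$ and use (6), (14) and (16). Together with (15), this shows that both conditions of Lemma 5 hold with

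$$T=\gamma(1+\gamma)^2qn\hat r+4S+17L^2\zeta,\qquad\kappa=4qN_A+64S+32L^2\zeta.$$

*Conclusion.* Take $u=\log(4/\delta)$. The bound of Lemma 5 and the inequalities (7) hold together with probability at least $1-(2+\sqrt2)e^{-u}\ge1-\delta$. On this event $L^2\zeta\le S+2L^2u$. Since $L\ge16$,

$$\gamma(1-\gamma/2)\,qnr\le\gamma(1+\gamma)^2qn\hat r+12qN_A+230L^2(\hat d+u).$$

For $\gamma=\eta/4\le1/4$, one has $(1+\gamma)^2/(1-\gamma/2)\le1+\eta$ and $1/\{\gamma(1-\gamma/2)\}\le5/\eta$. This proves (4) with $C_A=1150L^2/q$, whose logarithm is $O(A^2)$.

For (3), take $A=8B/\sqrt\eta$. An observation counted in $N_A$ contributes $\{(1+\eta)B^2+60B^2/\eta\}/n\le A^2/n$ to the right side of (4), which is less than its contribution to $\hat R$. So (3) holds with $C=C_A/\eta$. The final statement of the theorem follows from (2). ∎

## Appendix B

*Proof of Corollary 1.*

Take $\sigma=1$, and consider one penalty. Apply Lemma 1 with $\theta=\boldsymbol\mu$, and use $\mathrm{RSS}-\|\epsilon\|^2=n\hat R-2\epsilon^T(\hat y-\boldsymbol\mu)$. With probability at least $1-e^{-u}$,

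$$(1-\alpha)n\hat R\le\mathrm{RSS}-\|\epsilon\|^2+\frac{2\hat d}{1-\alpha}+\frac{2u}\alpha.$$

Take $u=\log(2M/\delta)$, and choose $\alpha$ so that $(1+\eta/2)/(1-\alpha)=1+\eta$. Substitute into (3), applied with $\eta/2$ and $\delta/(2M)$. Then use (2) and a union bound over the $M$ penalties. ∎

*Proof of Theorem 2.*

Condition on the first $n$ observations and on $(x,\mu)=(x_{n+1},\mu_{n+1})$. Let $m(t)$ be the fitted value at $x$ when observation $n+1$ is included with response $t$, and let $m_0=x^T\hat\beta$. The function $m$ is non-decreasing and 1-Lipschitz.

When $t=m_0$, the vector $\hat\beta$ still minimizes the criterion, so $m(m_0)=m_0$. This is the leave-one-out lemma of Craven and Wahba (1979). It follows that $m(t)$ lies between $m_0$ and $t$.

Let $\psi(t)=\min[\{m(t)-\mu\}^2,B^2]$, and let $Y\sim N(\mu,\sigma^2)$ have density $f$. Then

$$E|\psi(Y)-\psi(m_0)|\le\int_{m_0}^\infty|\psi'(t)|\Pr(Y>t)\,dt+\int_{-\infty}^{m_0}|\psi'(t)|\Pr(Y<t)\,dt.$$

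Almost everywhere $|\psi'|\le2Bm'$, and $\psi'$ vanishes where $|m-\mu|>B$. In the first integral, only points with $t\ge m(t)\ge\mu-B$ contribute. The normal Mills ratio is decreasing, so at these points

$$\Pr(Y>t)\le\sqrt{2\pi}\,\sigma e^{B^2/2\sigma^2}f(t).$$

The second integral is symmetric. The sum is therefore at most $\sqrt{8\pi}\,\sigma Be^{B^2/2\sigma^2}Em'(Y)$.

Now remove the conditioning. The mean of $\psi(m_0)$ is $ER_B$. By exchangeability, $\psi(Y)$ has mean $E\hat R_B^+$ and $m'(Y)$ has mean $E\hat d^+/(n+1)$. This proves the first inequality.

For the second, suppose that $m_0\ge\mu$, the other case being symmetric. When $Y>\mu$, one has $m(Y)-\mu\ge\min(Y-\mu,\,m_0-\mu)$. Hence, with $g_+=\max(g,0)$,

$$E\psi(Y)\ge\min\{(m_0-\mu)^2,\sigma^2\}\,E\min(g_+^2,1)\ge\frac{\sigma^2}{4B^2}\,\psi(m_0),$$

because $E\min(g_+^2,1)=1/2-(2\pi e)^{-1/2}>1/4$. Taking expectations completes the proof. ∎
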